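\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\fA}{\mathfrak A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{On exact controllability and the cost of fast controls for\\
linear port-Hamiltonian systems of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear port-Hamiltonian systems of arbitrary order $N$ on an interval are considered, with full boundary
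control and an arbitrary bounded zero-order term, so that internal damping is allowed. Such a system is shown
to be exactly controllable if its uncontrolled dynamics generate a strongly continuous semigroup and its
Hamiltonian density is continuous and of bounded variation. Well-posedness for square integrable inputs is not
required. For $N\ge2$ every time $\tau>0$ then suffices, and the logarithm of the control cost has the exact
order $\tau^{-1/(N-1)}$ as $\tau\to0$. For $N\ge3$, controllability in every time persists for continuous
densities whose $L^1$-modulus of continuity is $o(h\log(1/h))$, and it can fail if $o$ is replaced by $O$. For
odd $N\ge3$ and a definite leading coefficient, the density only has to be measurable, bounded and uniformly
positive. For $N=2$, two jumps of the density can destroy exact controllability.
\end{abstract}

\section{Introduction}

The subject of this article is the boundary controlled port-Hamiltonian system of order $N\ge1$
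\begin{align}
\frac{\partial x}{\partial t}(\zeta,t)&=\Big(\sum_{k=1}^NP_k\frac{\partial^k}{\partial\zeta^k}+P_0(\zeta)\Big)
(\cH(\zeta)x(\zeta,t)),\nonumber\\
x(\zeta,0)&=x_0(\zeta),\label{pde}\\
u(t)&=W_B\,\Gamma x(\cdot,t),\nonumber
\end{align}
for $\zeta\in[0,1]$ and $t\ge0$, where
\[
\Gamma x=\big(z(1),\dots,z^{(N-1)}(1),z(0),\dots,z^{(N-1)}(0)\big)\in\C^{2nN},\qquad z=\cH x.
\]
The following assumptions hold throughout. The matrices $P_1,\dots,P_N\in\C^{n\times n}$ satisfy
$P_k^*=(-1)^{k+1}P_k$, and $P_N$ is invertible. The function $P_0\in L^\infty((0,1);\C^{n\times n})$ is
arbitrary. The Hamiltonian density $\cH$ has positive definite Hermitian values, and
$\cH,\cH^{-1}\in L^\infty((0,1);\C^{n\times n})$. Finally, $W_B\in\C^{nN\times2nN}$ has rank $nN$, that is, the
boundary control is full. Strings and Timoshenko beams have order one. The Schr\"odinger equation and
Euler--Bernoulli beams have order two, and the linear Korteweg--de Vries equation has order three. The class is
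described in \cite{LZM05,JZ12,AJ14}.

Jacob and Kaiser \cite{JK19} proved that well-posedness of \eqref{pde} implies exact controllability if $N=1$,
if $P_0$ is a skew-adjoint matrix, and if $P_1\cH$ has a continuously differentiable diagonalization. They
asked what happens with internal damping and for higher orders. For damped first-order systems, Jacob and Zwart
\cite{JZ21} verified the Hautus test. The closest earlier result for higher orders is due to Elghazi, Jacob and
Zwart \cite[Theorem 4.7]{EJZ26}. They work with $N=2$ and $\cH\in C^1$, and they show that a well-posed system
with full control, full observation and skew-adjoint $P_0$ is exactly controllable. Exponential stability under
strict boundary dissipation is treated for even order and Lipschitz densities in \cite{AJ14}, and for general
order in \cite[Theorem 4.3.24]{Aug16}, see also \cite[Lemma 7]{HP18}. In the undamped case such results lead to
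controllability in large time, but not in short time. Short times have been studied for particular equations.
For the cost of fast controls we mention Miller \cite{Mil04} on Schr\"odinger and plate equations, and Lissy
\cite{Lis14}, who obtained the exponent $1/(N-1)$ for families of scalar dispersive equations by the moment
method.

Here we treat both questions of \cite{JK19} together. Suppose that \eqref{pde} with $u=0$ generates a strongly
continuous semigroup, and that $\cH$ is continuous and of bounded variation. Theorem~\ref{main} states that
\eqref{pde} is then exactly controllable, for every $N$ and every $P_0$. This contains the controllability
theorems of \cite{JK19,EJZ26}. If $N\ge2$, generation is a strictly weaker assumption than well-posedness, the
control time is arbitrary, and we determine the exponent of the control cost. If $N\ge3$, rougher continuous
densities are allowed, and we find the threshold $h\log(1/h)$ for their $L^1$-modulus of continuity. The case
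$N=1$ rests on the known sideways energy estimate \cite{CoZ95,JZ12,Sch18} and is included for completeness. The
new part is the case $N\ge2$.

\section{Reminder on port-Hamiltonian systems of order $N$}

We write $\ip\cdot\cdot$ and $|\cdot|$ for the Euclidean inner product, linear in its first argument, and the
Euclidean norm. The state space $X=L^2((0,1);\C^n)$ carries the inner product
$\ip xy_X=\int_0^1\ip x{\cH y}\,d\zeta$ with norm $\|\cdot\|$. We put $M=\cH^{-1}$. The letters $c,C$ denote
positive constants which may depend on the system, but not on states, frequencies or the control time. Let
\[
\fA x=\sum_{k=1}^NP_k(\cH x)^{(k)}+P_0\cH x,\qquad
\fA^\sharp x=-\sum_{k=1}^NP_k(\cH x)^{(k)}+P_0^*\cH x,
\]
both with domain $\cD(\fA)=\{x\in X\mid \cH x\in H^N((0,1);\C^n)\}$. Note that $\fA^\sharp$ belongs to the same
class as $\fA$. These operators are closed and their graph norms are equivalent to $\|\cH x\|_{H^N}$, see
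\cite[Lemma 2.1]{AJ14}. The map $\Gamma:\cD(\fA)\to\C^{2nN}$ is bounded and surjective. Integration by parts
gives, as in \cite{LZM05},
\begin{equation}\label{green}
\ip{\fA x}y_X-\ip x{\fA^\sharp y}_X=\ip{\Sigma\Gamma x}{\Gamma y},\qquad x,y\in\cD(\fA).
\end{equation}
Here $\Sigma=\diag(J,-J)$ and $J=((-1)^jP_{j+l+1})_{j,l=0}^{N-1}$, with $P_k=0$ for $k>N$. The matrix $J$ is
Hermitian and invertible. Hence $\Sigma$ has $nN$ positive and $nN$ negative eigenvalues.

A \emph{classical solution} on $[0,\tau]$ is a function $x\in C^1([0,\tau];X)\cap C([0,\tau];\cD(\fA))$ with
$\dot x=\fA x$. No boundary condition is imposed. By \eqref{green} it satisfies
\begin{equation}\label{balance}
\frac d{dt}\|x\|^2=\ip{\Sigma\Gamma x}{\Gamma x}+2\re\ip{P_0\cH x}x_X,
\end{equation}
and Gronwall's lemma, used in both time directions, yields
\begin{equation}\label{energy}
\|x(t)\|^2\le Ce^{C\tau}\big(\|x(s)\|^2+\|\Gamma x\|_{L^2(0,\tau)}^2\big),\qquad s,t\in[0,\tau].
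\end{equation}

Let $A$ be the restriction of $\fA$ to $\ker(W_B\Gamma)$. It is closed and densely defined. If $y\in\cD(A^*)$,
then testing with $\cH x\in C_c^\infty$ shows that $y\in\cD(\fA)$ and $A^*y=\fA^\sharp y$. Thus \eqref{green}
gives
\begin{equation}\label{adjoint}
\cD(A^*)=\{y\in\cD(\fA)\mid \Sigma\Gamma y\in\operatorname{ran}W_B^*\}.
\end{equation}
We define the bounded operator $B^*:\cD(A^*)\to\C^{nN}$ by $\Sigma\Gamma y=W_B^*B^*y$.

Suppose that $A$ generates a strongly continuous semigroup $(T(t))_{t\ge0}$. This is the case if $A-P_0\cH$ is
dissipative, by \cite[Theorem 2.3]{AJ14} and bounded perturbation. For $x_0\in X$ and
$u\in L^2((0,\tau);\C^{nN})$, the \emph{mild solution} of \eqref{pde} takes values in $X_{-1}=\cD(A^*)'$ and is
given by
\begin{equation}\label{mild}
\ip{x(t)}y_X=\ip{T(t)x_0}y_X+\int_0^t\ip{u(s)}{B^*T(t-s)^*y}\,ds,\qquad y\in\cD(A^*),
\end{equation}
where the left-hand side is the duality pairing, see \cite{TW09}. A classical solution is the mild solution for
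$u=W_B\Gamma x$, as one sees by differentiating $\ip{x(s)}{T(t-s)^*y}_X$. Conversely, if $x_0=0$ and
$u\in C_c^\infty((0,\tau);\C^{nN})$, the mild solution is classical \cite[Lemma 13.1.5]{JZ12}.

\begin{definition}
Let $A$ generate a strongly continuous semigroup.
\begin{enumerate}
\item System \eqref{pde} is \emph{well-posed} if, for each $\tau>0$, the map $(x_0,u)\mapsto x$ is bounded from
$X\times L^2((0,\tau);\C^{nN})$ to $C([0,\tau];X)$.
\item An input $u\in L^2((0,\tau);\C^{nN})$ \emph{steers} $x_0$ to $x_1$ if the mild solution lies in
$C([0,\tau];X)$ and $x(\tau)=x_1$. The system is \emph{exactly controllable in time $\tau$} if such an input
exists for all $x_0,x_1\in X$, and \emph{exactly controllable} if this holds for some $\tau>0$.
\item The \emph{control cost} is
$K(\tau)=\sup_{\|x_1\|\le1}\inf\{\|u\|_{L^2(0,\tau)}\mid u\text{ steers $0$ to $x_1$}\}$.
\end{enumerate}
\end{definition}

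\begin{remark}
For higher orders, generation does not imply well-posedness. Take $\dot x=ix''$ with $u=(x(1),x(0))$. Then $A$
is skew-adjoint, but its eigenvectors $y_k=\sin(k\pi\zeta)$ satisfy $|B^*y_k|\ge ck$. By \eqref{mild}, the map
$u\mapsto x(\tau)$ is not bounded into $X$.
\end{remark}

\section{Exact controllability for port-Hamiltonian systems of order $N$}

As in \cite{JK19}, we pass from one convenient choice of $W_B$ to all others. In place of the feedback argument
used there, we construct a trajectory all of whose boundary values are square integrable. It serves every
$W_B$ at once.

\begin{proposition}\label{reduction}
Let $\tau,\kappa>0$ be such that $\|y(0)\|\le\kappa\|\Gamma y\|_{L^2(0,\tau)}$ for every classical solution of
$\dot y=\fA^\sharp y$ on $[0,\tau]$. If $A$ generates a strongly continuous semigroup, then \eqref{pde} is
exactly controllable in time $\tau$, and $K(\tau)\le Ce^{C\tau}\kappa$.
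\end{proposition}

\begin{proof}
Write $\Sigma=W_+^*W_+-W_-^*W_-$, where $W_\pm\in\C^{nN\times2nN}$ and
$\left[\begin{smallmatrix}W_+\\W_-\end{smallmatrix}\right]$ is invertible. Let $A_+$ and $B_+^*$ correspond to
$W_B=W_+$. By \eqref{adjoint}, $\cD(A_+^*)=\ker(W_-\Gamma)$ and $B_+^*=W_+\Gamma$. If $P_0=0$, then $A_+$ and
$A_+^*$ are dissipative by \eqref{green}. Hence $A_+$ generates a semigroup $T_+$ for every $P_0$. By
\eqref{balance}, classical solutions with $x(0)=0$ satisfy
\begin{equation}\label{scat}
\sup_{t\in[0,\tau]}\|x(t)\|+\|\Gamma x\|_{L^2(0,\tau)}\le Ce^{C\tau}\|W_+\Gamma x\|_{L^2(0,\tau)}.
\end{equation}
In particular, the system with $W_B=W_+$ is well-posed.

Let $x_1\in X$. The hypothesis gives $\|y\|\le C\kappa\|B_+^*T_+(\cdot)^*y\|_{L^2(0,\tau)}$ for
$y\in\cD(A_+^*)$. By the Riesz representation theorem there is $v$ with
$\|v\|_{L^2(0,\tau)}\le C\kappa\|x_1\|$ and
\begin{equation}\label{riesz}
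\ip{x_1}y_X=\int_0^\tau\ip{v(s)}{B_+^*T_+(\tau-s)^*y}\,ds,\qquad y\in\cD(A_+^*).
\end{equation}
Choose $v_k\in C_c^\infty((0,\tau);\C^{nN})$ with $v_k\to v$ in $L^2$, and let $x^k$ be the classical solution
with $x^k(0)=0$ and $W_+\Gamma x^k=v_k$. By \eqref{scat}, $x^k$ converges to some $x$ in $C([0,\tau];X)$, and
$\Gamma x^k$ converges in $L^2$ to some $w$ with $\|w\|_{L^2}\le Ce^{C\tau}\kappa\|x_1\|$. Passing to the limit
in \eqref{mild}, we see that $x$ is the mild solution with input $u=W_Bw$, for every $W_B$ for which $A$ is a
generator. The choice $W_B=W_+$ and \eqref{riesz} show that $x(\tau)=x_1$. To start from $x_0\ne0$, replace
$x_1$ by $x_1-T(\tau)x_0$.
\end{proof}

We measure the regularity of $\cH$ by its $L^1$-modulus of continuity
\[
\mu(h)=\sup_{0<\eta\le h}\int_0^{1-\eta}|\cH(\zeta+\eta)-\cH(\zeta)|\,d\zeta.
\]
Densities of bounded variation satisfy $\mu(h)=O(h)$. The main result reads as follows.

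\begin{theorem}\label{main}
Let $A$ generate a strongly continuous semigroup, and let one of the following conditions hold.
\begin{itemize}
\item[\rm(H1)] $\cH$ is continuous on $[0,1]$ and of bounded variation.
\item[\rm(H2)] $N\ge3$, $\cH$ is continuous on $[0,1]$, and $\mu(h)=o(h\log(1/h))$ as $h\to0$.
\item[\rm(H3)] $N\ge3$ is odd and $P_N$ is positive or negative definite.
\end{itemize}
Then \eqref{pde} is exactly controllable. If $N\ge2$, it is exactly controllable in every time $\tau>0$, and
for all sufficiently small $\tau$
\begin{equation}\label{cost}
\exp\big(c\,\tau^{-1/(N-1)}\big)\le K(\tau)\le\exp\big(C\tau^{-\gamma}\big).
\end{equation}
Here $\gamma=1/(N-1)$ under {\rm(H1)} or {\rm(H3)}. Under {\rm(H2)} every $\gamma>1/(N-1)$ is allowed, with $C$
depending on $\gamma$.
\end{theorem}

The assumptions of \cite{JK19} imply $\cH\in C^1$ and hence (H1).

The proof of Theorem~\ref{main} uses five lemmas. The first two concern high frequencies and share the
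following setting. Let $N\ge2$ and fix one of (H1)--(H3). Let $\omega\in\R$, $\xi=|\omega|^{1/N}\ge1$,
$x\in\cD(\fA)$ and $f=(i\omega-\fA)x$. Put
\[
V_j=(i\xi)^{-j}(\cH x)^{(j)}\quad(0\le j\le N),\qquad V=(V_0,\dots,V_{N-1}),\qquad
Q=\operatorname{sgn}(\omega)\,i^{N-1}P_N.
\]
The matrix $Q$ is Hermitian and invertible, and
\begin{equation}\label{ode}
V_j'=i\xi V_{j+1},\qquad QV_N=MV_0+g,\qquad |g|\le C\xi^{-1}|V|+\xi^{-N}|f|.
\end{equation}
Divide $[0,1]$ into $\lceil\xi\rceil$ intervals of equal length, called \emph{cells}. On a cell $I$, the
rescaled Sobolev inequality reads $\sup_I|V|^2\le C\xi\int_I(|V_0|^2+|V_N|^2)$. Inserting \eqref{ode} we
obtain, for large $\xi$,
\begin{equation}\label{local}
\sup_I|V|^2\le C\xi\int_I\big(|V_0|^2+\xi^{-2N}|f|^2\big).
\end{equation}
Under (H1) or (H2) we regularize $M$ at the scale of the wavelength, an idea from \cite{CDS79}. Extend $M$ by
$M(1)$ to the right of $1$, and set
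\[
M_\xi(\zeta)=\xi\int_0^{1/\xi}M(\zeta+\eta)\,d\eta,\qquad d=1+|M_\xi'|+\xi|M-M_\xi|.
\]
Since $M_\xi'=\xi(M(\cdot+1/\xi)-M)$, we have $\|d\|_{L^1}\le C(1+\xi\mu(1/\xi))$, and uniform continuity gives
$\|d\|_\infty=o(\xi)$. Under (H3) we set $M_\xi=M$ and $d=1$. Thus, as $\xi\to\infty$,
\begin{equation}\label{d}
\|d\|_\infty=o(\xi),\qquad
\|d\|_{L^1}=\begin{cases}O(1)&\text{under (H1) or (H3)},\\ o(\log\xi)&\text{under (H2)}.\end{cases}
\end{equation}
Finally, let $\tilde g=QV_N-M_\xi V_0$ and $r=d\,|V|^2+\xi^{2-2N}|f|^2$. By \eqref{ode},
\begin{equation}\label{gt}
\xi\,|\tilde g|\,|V|\le Cr.
\end{equation}

The next lemma is a multiplier estimate. For $N=2$ and Lipschitz densities, the multipliers are those of
\cite[Proposition 2.14]{AJ14}. Case (H3) uses the mechanism of Kato's local smoothing effect \cite{Kat83}.

\begin{lemma}\label{weight}
There are $\delta\in(0,1]$ and $C_1>0$ such that, for all large $\xi$ and all $q\in W^{2,\infty}(0,1)$ with
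$0<q'\le\xi q$ and $|q''|\le\delta\xi q'$,
\[
\int_0^1q'|V|^2\le C_1\Big(q(0)|V(0)|^2+q(1)|V(1)|^2+\int_0^1qr\Big).
\]
\end{lemma}

\begin{proof}
We first show that for each $\varepsilon>0$ there are real, absolutely continuous functions $E,G$ with
$|E|+|G|\le C_\varepsilon|V|^2$, $|E'|\le C_\varepsilon r$ and
\begin{equation}\label{virial}
\ip{M_\xi V_0}{V_0}\le E+\xi^{-1}G'+\varepsilon|V|^2+C_\varepsilon\xi^{-1}r.
\end{equation}
Write $[j,k]=\ip{QV_j}{V_k}$. Then $\overline{[j,k]}=[k,j]$ and
\begin{equation}\label{jk}
[j,k]'=i\xi\big([j+1,k]-[j,k+1]\big),\qquad 0\le j,k\le N-1.
\end{equation}
Write $F_1\sim F_2$ if $F_1-F_2=\xi^{-1}G'$, where $G$ is a fixed real linear combination of the functions
$\im[j,k]$ with $j,k\le N-1$. The imaginary part of \eqref{jk} shows that $\re[j,k]\sim\re[j',k']$ whenever
$j+k=j'+k'\le N$. By \eqref{gt},
\begin{equation}\label{N0}
\big|\re[N,0]-\ip{M_\xi V_0}{V_0}\big|\le C\xi^{-1}r.
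\end{equation}

Under (H1) or (H2), define the real function $E$ by
\[
NE=\ip{M_\xi V_0}{V_0}+\sum_{j=1}^{N-1}[j,N-j].
\]
Then $NE\sim\ip{M_\xi V_0}{V_0}+(N-1)\re[N,0]$, and \eqref{virial} follows from \eqref{N0}. By \eqref{jk}, the
derivative of the sum telescopes to $-2\xi\im[N,1]$. Therefore
\[
NE'=\ip{M_\xi'V_0}{V_0}-2\xi\im\ip{\tilde g}{V_1},
\]
and $|E'|\le Cr$.

Under (H3), write $N=2p+1$ and consider the real function $F=\sum_{j=0}^{N-1}[j,N-1-j]$. Then $F\sim N[p,p]$
and $F'=-2\xi\im\ip{\tilde g}{V_0}$. Choose $\sigma=\pm1$ with $\sigma Q>0$. Since $p+1\le N-1$, there is a
constant $\alpha_\varepsilon>0$ with
\[
\re[N,0]\sim\re[p+1,p]\le\varepsilon|V|^2+\alpha_\varepsilon\sigma N[p,p].
\]
Hence $E=\alpha_\varepsilon\sigma F$ has the required properties.

Now let $q$ be as in the statement, for some $\delta\le1$. On each cell, $q$ and $q'$ vary at most by the
factor $e$. Since $M_\xi$ is uniformly positive, summation of \eqref{local} gives
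\[
\int_0^1q'|V|^2\le C_0\int_0^1q'\ip{M_\xi V_0}{V_0}+C_0\int_0^1qr,
\]
with $C_0$ independent of $\varepsilon$ and $\delta$. Multiply \eqref{virial} by $q'$ and integrate the terms
$q'E$ and $q'G'$ by parts. This yields
\[
\int_0^1q'\ip{M_\xi V_0}{V_0}\le(\varepsilon+C_\varepsilon\delta)\int_0^1q'|V|^2
+2C_\varepsilon\Big(q(0)|V(0)|^2+q(1)|V(1)|^2+\int_0^1qr\Big).
\]
It remains to choose $\varepsilon=1/(4C_0)$ and then $\delta$ with $C_\varepsilon\delta\le\varepsilon$.
\end{proof}

\begin{lemma}\label{high}
Let $N\ge2$. Let $\theta=1-1/N$ under {\rm(H1)} or {\rm(H3)}, and $0<\theta<1-1/N$ under {\rm(H2)}. Then there
are $C>0$ and $\omega_0\ge1$ such that
\[
\|x\|\le C\big(|\Gamma x|+|\omega|^{-\theta}\|(i\omega-\fA)x\|\big),\qquad x\in\cD(\fA),\quad|\omega|\ge\omega_0.
\]
\end{lemma}

\begin{proof}
Put $b^2=|V(0)|^2+|V(1)|^2$ and
\[
m(\zeta)=\xi\int_0^1e^{-\delta\xi|\zeta-\eta|/2}\,d(\eta)\,d\eta.
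\]
Then $|m'|\le\delta\xi m/2$, $\|m\|_{L^1}\le4\delta^{-1}\|d\|_{L^1}$ and
$\|m\|_\infty\le4\delta^{-1}\|d\|_\infty$. On each cell $I$ we have $m\ge e^{-1}\xi\int_Id\ge(2e)^{-1}$. Let
$q(\zeta)=\exp(\Lambda\int_0^\zeta m)$ with a constant $\Lambda>0$. By \eqref{d}, $\Lambda m\le\delta\xi/2$ for
large $\xi$, and then $q$ satisfies the hypotheses of Lemma~\ref{weight}. From \eqref{local} and the lower
bound on $m$ we obtain
\[
\int_0^1q\,d\,|V|^2\le C_2\int_0^1qm\big(|V|^2+\xi^{-2N}|f|^2\big)
=\frac{C_2}\Lambda\int_0^1q'\big(|V|^2+\xi^{-2N}|f|^2\big),
\]
with $C_2$ independent of $\Lambda$. Take $\Lambda=2C_1C_2$, so that the term containing $q'|V|^2$ is absorbed
in Lemma~\ref{weight}. As $q'\ge c$ and $q\le\exp(C\|d\|_{L^1})$, it follows that
\begin{equation}\label{interior}
\|x\|^2\le C\exp(C\|d\|_{L^1})\big(b^2+\xi^{2-2N}\|f\|^2\big).
\end{equation}
Since $b\le|\Gamma x|$, this proves the lemma under (H1) and (H3).

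Under (H2), the exponential in \eqref{interior} is $\xi^{o(1)}$. It is therefore enough to prove that, for
large $\xi$,
\begin{equation}\label{gain}
b^2\le C\big(\xi^{-2}|\Gamma x|^2+\xi^{2-2N}\|f\|^2\big).
\end{equation}
The matrix $Q^{-1}M(1)$ is similar to the invertible Hermitian matrix $M(1)^{1/2}Q^{-1}M(1)^{1/2}$. Hence there
is a basis of row vectors $\ell$ with $\ell Q^{-1}M(1)=\lambda\ell$, where $\lambda\in\R\setminus\{0\}$ depends
on $\ell$. Because $N\ge3$, each $\lambda$ has an $N$-th root $\nu$ with $\im\nu>0$. Fix $a\in(0,\delta]$
smaller than all these numbers $\im\nu$, for both signs of $\omega$. Lemma~\ref{weight} with the new weight
$q(\zeta)=e^{-a\xi(1-\zeta)}$, together with $\|d\|_\infty=o(\xi)$, gives
\begin{equation}\label{layer}
\xi\int_0^1q|V|^2\le C\big(b^2+\xi^{2-2N}\|f\|^2\big).
\end{equation}
By \eqref{ode}, the scalar function $w=\sum_{j=0}^{N-1}\nu^{-j}\ell V_j$ satisfies
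\[
w'=i\xi\nu w+i\xi\nu^{1-N}\ell Q^{-1}\big((M-M(1))V_0+g\big).
\]
Since $|e^{i\xi\nu(1-\zeta)}|\le q(\zeta)$, variation of constants yields
\[
|w(1)|\le Ce^{-a\xi}b+C\xi\int_0^1q\Big(\big(|M-M(1)|+\xi^{-1}\big)|V|+\xi^{-N}|f|\Big).
\]
Continuity of $M$ implies $\xi\int_0^1q\,(|M-M(1)|+\xi^{-1})^2\to0$. Thus the Cauchy--Schwarz inequality and
\eqref{layer} give $|w(1)|^2\le o(1)b^2+C\xi^{2-2N}\|f\|^2$, where $o(1)$ is independent of $x$. For
$1\le j\le N-1$ we have $|V_j(1)|\le\xi^{-1}|\Gamma x|$, and so $|\ell V_0(1)|\le|w(1)|+C\xi^{-1}|\Gamma x|$.
As the vectors $\ell$ form a basis,
\[
|V(1)|^2\le o(1)b^2+C\big(\xi^{-2}|\Gamma x|^2+\xi^{2-2N}\|f\|^2\big).
\]
The reflection $\zeta\mapsto1-\zeta$ preserves all assumptions, so $|V(0)|^2$ obeys the same bound. Adding the
two bounds proves \eqref{gain}.
\end{proof}

Low frequencies require no regularity of $\cH$. We solve the equation in the $\zeta$-direction by a series, as
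in the flatness approach \cite{MRR16}, and use the infinite convolutions of \cite[Theorem 1.3.5]{Hor90} as
cut-off functions. We write $\widehat\varphi(\omega)=\int e^{-i\omega t}\varphi(t)\,dt$.

\begin{lemma}\label{low}
Let $N\ge2$. For each $\tau\in(0,1]$ there is $\psi\in C_c^\infty((0,\tau))$ with $0\le\psi\le1$,
$|\psi'|\le4/\tau$ and $\psi=1$ on an interval of length $\tau/8$, such that every classical solution on
$[0,\tau]$ satisfies
\[
\|\widehat{\psi x}(\omega)\|\le\exp\big(C|\omega|^{1/N}+C\tau^{-1/(N-1)}\big)\|\Gamma x\|_{L^2(0,\tau)},
\qquad\omega\in\R.
\]
\end{lemma}

\begin{proof}
Put $Y=\|\Gamma x\|_{L^2(0,\tau)}$ and $L=\sum_{k=0}^NP_k\partial_\zeta^k$. For
$\varphi\in C_c^\infty((0,\tau))$ let $z_k=\cH\int\varphi^{(k)}(t)x(t)\,dt$. Then $Lz_k=-Mz_{k+1}$, and the
Cauchy data of $z_k$ at $\zeta=0$ have norm at most $\|\varphi^{(k)}\|_{L^2}Y$. The kernel in the variation of
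constants formula for $L$ vanishes on the diagonal together with its first $N-2$ derivatives in $\zeta$, and
its derivative of order $N-1$ is bounded. Hence there is $R>0$, depending only on $L$ and $M$, with
\[
|z_k(\zeta)|\le R\|\varphi^{(k)}\|_{L^2}Y+R\int_0^\zeta\frac{(\zeta-\eta)^{N-1}}{(N-1)!}|z_{k+1}(\eta)|\,d\eta.
\]
On $L^2(0,1)$, the operator of $l$-fold integration has norm at most $1/l!$. Iteration therefore gives, for
every $j$,
\[
\|z_0\|_{L^2}\le RY\sum_{k=0}^{j-1}\frac{R^k\|\varphi^{(k)}\|_{L^2}}{(Nk)!}
+C\,\frac{R^j\|\varphi^{(j)}\|_{L^2}}{(Nj)!}\,\|x\|_{L^2((0,\tau);X)}.
\]
Let $\beta=(2R)^{1/N}$ and $\|\varphi\|_*=\|e^{\beta|\cdot|^{1/N}}\widehat\varphi\|_{L^2(\R)}$. From
$(2R|s|)^k/(Nk)!\le e^{\beta|s|^{1/N}}$ and Plancherel's theorem we get
$R^k\|\varphi^{(k)}\|_{L^2}/(Nk)!\le2^{-k}\|\varphi\|_*$. If $\|\varphi\|_*<\infty$, we let $j\to\infty$ and
find
\begin{equation}\label{side}
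\Big\|\int\varphi(t)x(t)\,dt\Big\|\le C\|\varphi\|_*\,Y.
\end{equation}

Put $a_j=e\,(\beta+1)^Nj^{-N}$, and choose an integer $1\le j_0\le C\tau^{-1/(N-1)}$ with
$\sum_{j>j_0}a_j\le\tau/16$. Let $\psi$ be the convolution of the indicator function of $[\tau/4,3\tau/4]$ with
the uniform probability measures on $[-\tau/8,\tau/8]$ and on all $[-a_j,a_j]$, $j>j_0$. Then $0\le\psi\le1$,
$\psi$ has Lipschitz constant at most $4/\tau$, it is supported in $[\tau/16,15\tau/16]$, and it equals $1$ on
$[7\tau/16,9\tau/16]$. Since $a_j|s|\ge e$ for $j\le(\beta+1)|s|^{1/N}$,
\[
|\widehat\psi(s)|\le\prod_{j>j_0}\min\Big\{1,\frac1{a_j|s|}\Big\}\le\exp\big(j_0+1-(\beta+1)|s|^{1/N}\big).
\]
In particular, $\psi$ is smooth. For $\varphi(t)=\psi(t)e^{-i\omega t}$, the inequality
$|s|^{1/N}\le|s+\omega|^{1/N}+|\omega|^{1/N}$ gives $\|\varphi\|_*\le C\exp(j_0+\beta|\omega|^{1/N})$. Now apply
\eqref{side}.
\end{proof}

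The two frequency ranges are combined by the cut-off and Plancherel argument of \cite{BZ04,Mil05}.

\begin{lemma}\label{obs}
\begin{enumerate}
\item In the situation of Lemma~\ref{high}, every classical solution on $[0,\tau]$, $0<\tau\le1$, satisfies
$\|x(0)\|\le\exp(C\tau^{-1/(N\theta)})\|\Gamma x\|_{L^2(0,\tau)}$.
\item If $N=1$ and {\rm(H1)} holds, there is $\tau>0$ such that every classical solution on $[0,\tau]$
satisfies $\|x(0)\|\le C\|\Gamma x\|_{L^2(0,\tau)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Again put $Y=\|\Gamma x\|_{L^2(0,\tau)}$.

1. Take $\psi$ from Lemma~\ref{low}. Then $(i\omega-\fA)\widehat{\psi x}=\widehat{\psi'x}$ and
$\Gamma\widehat{\psi x}=\widehat{\psi\Gamma x}$. Let $\Omega\ge\omega_0$. We use Lemma~\ref{low} for
$|\omega|\le\Omega$ and Lemma~\ref{high} for $|\omega|>\Omega$. Plancherel's theorem gives
\[
\int_0^\tau\psi^2\|x\|^2\,dt\le\exp\big(C\Omega^{1/N}+C\tau^{-1/(N-1)}\big)Y^2
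+C\Omega^{-2\theta}\int_0^\tau|\psi'|^2\|x\|^2\,dt.
\]
By \eqref{energy}, the left-hand side is at least $c\tau\|x(0)\|^2-Y^2$, and the last integral is at most
$C\tau^{-1}(\|x(0)\|^2+Y^2)$. Hence
\[
\tau\|x(0)\|^2\le\exp\big(C\Omega^{1/N}+C\tau^{-1/(N-1)}\big)Y^2+C_3\Omega^{-2\theta}\tau^{-1}\|x(0)\|^2.
\]
For $\Omega=\max\{\omega_0,(2C_3\tau^{-2})^{1/(2\theta)}\}$ the last term is absorbed. The assertion follows
because $N\theta\le N-1$.

2. The function $z=\cH x$ lies in $H^1((0,1)\times(0,\tau);\C^n)$. With $M_\xi$ as above, let
$E=\ip{M_\xi z}z$ and $G=\ip{P_1^{-1}Mz}{Mz}$. There is $t_0>0$, independent of $\xi$ and $z$, with
$|G|\le t_0E$. Take $\tau=2t_0+1$. The equation gives
\[
\partial_\zeta E=\partial_tG+\ip{M_\xi'z}z-2\re\ip{Mz}{P_1^{-1}P_0z}+2\re\ip{(M_\xi-M)z}{\partial_\zeta z}.
\]
Therefore $F(\zeta)=\int_{t_0\zeta}^{\tau-t_0\zeta}E\,dt$ satisfies $F'\le C(1+|M_\xi'|)F+\rho_\xi$, where
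$\|\rho_\xi\|_{L^1}\to0$ as $\xi\to\infty$. Moreover, $\|M_\xi'\|_{L^1}\le C$ and $F(0)\le CY^2$. Gronwall's
lemma and the limit $\xi\to\infty$ give $\int_{t_0}^{t_0+1}\|x\|^2dt\le CY^2$. Now use \eqref{energy}.
\end{proof}

The lower bound on the cost comes from counting dimensions. It needs none of (H1)--(H3).

\begin{lemma}\label{lower}
If $N\ge2$ and $A$ generates a strongly continuous semigroup, then $K(\tau)\ge\exp(c\tau^{-1/(N-1)})$ for all
sufficiently small $\tau$.
\end{lemma}

\begin{proof}
Let $P=P_0^*\cH$, and let $S$ be the restriction of $\fA^\sharp-P$ to those $x$ for which $\cH x$ satisfies
periodic boundary conditions. By \eqref{adjoint}, $S$ is skew-adjoint. Its graph norm is equivalent to
$\|\cH x\|_{H^N}$, so it has compact resolvent. Let $\mathcal N(s)$ be the number of its eigenvalues of modulus
at most $s$, with multiplicity. Comparison with the Fourier basis by the min-max principle gives
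$cs^{1/N}\le\mathcal N(s)\le Cs^{1/N}$ for large $s$.

Choose $C_4$ such that $\mathcal N(C_4j^N)>2nN(j+1)$ for all large integers $j$. Since
$\mathcal N(2C_4j^N)\le Cj$, there is $\varrho\in[C_4j^N,2C_4j^N]$ at distance at least $cj^{N-1}$ from the
moduli of all eigenvalues. For large $j$ this distance exceeds $\|P\|+1$. Then $\|(s-S-\alpha P)^{-1}\|\le1$
for $|s|=\varrho$ and $\alpha\in[0,1]$. By continuity in $\alpha$, the Riesz projection of $S+P$ for the disc
$|s|<\varrho$ has rank $\mathcal N(\varrho)>2nN(j+1)$. Its range thus contains a unit vector $y$ such that the
vectors $y_k=(S+P)^ky$ satisfy
\[
\Gamma y_k=0,\qquad k=0,\dots,j.
\]
The Cauchy integral over $|s|=\varrho$ gives $\|y_k\|\le\varrho^{k+1}$ for all $k$.

For $k\le j$, \eqref{adjoint} shows that $y_k\in\cD(A^*)$, $A^*y_k=y_{k+1}$ and $B^*y_k=0$. Hence
$h(t)=B^*T(t)^*y$ is of class $C^j$, its derivatives up to order $j$ vanish at $0$, and
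$|h^{(j)}|\le C\varrho^{j+2}$ on $[0,1]$. By Taylor's formula,
\[
|h(t)|\le C\varrho^{j+2}\frac{\tau^j}{j!}\le Cj^{2N}\big(2eC_4\tau j^{N-1}\big)^j,\qquad0\le t\le\tau\le1.
\]
Take $j=\lfloor(2e^2C_4\tau)^{-1/(N-1)}\rfloor$. If $u$ steers $0$ to $y$, then \eqref{mild} yields
$1\le\|u\|_{L^2}\|h\|_{L^2(0,\tau)}\le Cj^{2N}e^{-j}\|u\|_{L^2}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Each of (H1)--(H3) passes from $\fA$ to $\fA^\sharp$. We apply Lemma~\ref{obs} to $\fA^\sharp$ and then use
Proposition~\ref{reduction}. For $N=1$ this gives exact controllability. For $N\ge2$ it gives exact
controllability in every time $\tau\le1$, and the upper bound in \eqref{cost} with $\gamma=1/(N\theta)$. If
$\tau>1$, we put $u=0$ on $(0,\tau-1)$ and control on the remaining interval. The lower bound in \eqref{cost}
is Lemma~\ref{lower}.
\end{proof}

\section{Examples of systems with and without exact controllability}

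A viscously damped Euler--Bernoulli beam is described by
\[
\rho(\zeta)w_{tt}+(EI(\zeta)w_{\zeta\zeta})_{\zeta\zeta}+a(\zeta)w_t=0.
\]
Let $a\in L^\infty(0,1)$, and let $\rho$ and $EI$ be positive, continuous and of bounded variation on $[0,1]$.
With $x=(\rho w_t,w_{\zeta\zeta})$ we obtain \eqref{pde} for $N=n=2$, $P_1=0$ and
\[
P_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad P_0=\begin{bmatrix}-a&0\\0&0\end{bmatrix},\qquad
\cH=\begin{bmatrix}1/\rho&0\\0&EI\end{bmatrix}.
\]
Take $w_t$ and $w_{t\zeta}$ at both ends as inputs. Then $A-P_0\cH$ is dissipative and (H1) holds. The beam is
exactly controllable in every time, and $\log K(\tau)$ has the exact order $\tau^{-1}$.

Next consider $\rho(\zeta)w_t+w_{\zeta\zeta\zeta}=0$ with $\rho>0$ and $\rho,1/\rho\in L^\infty(0,1)$, and with
the inputs $w(0,t)$, $w(1,t)$, $w_\zeta(1,t)$. Here $x=\rho w$, $\cH=1/\rho$, $P_3=-1$ and
$2\re\ip{Ax}x_X=-|w'(0)|^2$. By (H3) this system is exactly controllable in every time, and $\log K(\tau)$ has
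the exact order $\tau^{-1/2}$.

The remaining examples show the limits of Theorem~\ref{main}. Recall from the proof of
Proposition~\ref{reduction} that every $\fA$ admits a well-posed choice of $W_B$.

\begin{lemma}\label{quasi}
Let $P_0=0$. Suppose that there are $\omega_k\in\R$ and $x_k\in\ker\Gamma\setminus\{0\}$ with
$\|(i\omega_k-\fA)x_k\|/\|x_k\|\to0$. Then no well-posed system \eqref{pde} with this operator $\fA$ is exactly
controllable.
\end{lemma}

\begin{proof}
Normalize $\|x_k\|=1$ and put $f_k=(i\omega_k-\fA)x_k$. By \eqref{green}, classical solutions satisfy
$\frac d{dt}\ip x{x_k}_X=i\omega_k\ip x{x_k}_X+\ip x{f_k}_X$. By well-posedness and density, all mild solutions
with $x_0=0$ satisfy $|\ip{x(\tau)}{x_k}_X|\le C_\tau\|f_k\|\|u\|_{L^2}$. If the system were exactly
controllable in time $\tau$, the open mapping theorem would provide a bounded sequence of inputs steering $0$
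to $x_k$. This contradicts $f_k\to0$.
\end{proof}

The first construction adapts the idea of Castro and Zuazua \cite{CaZ02}, who trapped solutions of the wave
equation by oscillations of the density on a sequence of shrinking intervals.

\begin{proposition}\label{logex}
For every $N\ge2$ there is an operator $\fA$ with $n=2$, $P_0=\dots=P_{N-1}=0$ and a continuous density with
$\mu(h)=O(h\log(1/h))$, such that no well-posed system \eqref{pde} with this operator is exactly controllable.
\end{proposition}

\begin{proof}
Let $R=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $P_N=iR^N$, so that
$P_N^*=(-1)^{N+1}P_N$. For $x=Mz$ we have $|(i\xi^N-\fA)x|=|\xi^NMz-R^Nz^{(N)}|$. We will choose $M$ and $z$
real. To describe them, we identify $(a,b)\in\R^2$ with the number $a+ib$. Then $R^Nz^{(N)}$ becomes
$(-i\partial_\zeta)^Nz$. For $\beta\in\C$, the map $w\mapsto\beta\bar w$ is a real symmetric matrix of norm
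$|\beta|$.

Choose $\eta,\chi\in C_c^\infty((1,2);[0,1])$ with $\eta=1$ on some interval and $\chi=1$ near the support of
$\eta$. For $k\ge1$ put
\[
\xi_k=\exp(2^k),\qquad\phi_k(\zeta)=N2^k\big(1-\eta(2^k\zeta)\big),\qquad
\rho_k=e^{\phi_k}(1-i\xi_k^{-1}\partial_\zeta)^Ne^{-\phi_k}-1,
\]
and $\beta_k=\rho_ke^{2i\xi_k\zeta}$. The functions $\beta_k$ are supported in the disjoint intervals
$I_k=(2^{-k},2^{1-k})$. Moreover, $\rho_k$ is a fixed polynomial, without constant term, in the quantities
$\xi_k^{-j}\phi_k^{(j)}$, $1\le j\le N$. Since $|\phi_k^{(j)}|\le C4^{kj}$ for $1\le j\le N+1$ and
$4^k\le\xi_k$, we get
\[
|\beta_k|\le C4^k/\xi_k,\qquad|\beta_k'|\le C4^k.
\]
Thus $\beta=\sum_{k\ge k_0}\beta_k$ is continuous on $[0,1]$, and $|\beta|\le1/2$ if $k_0$ is large. Define
$M(\zeta)w=w+\beta(\zeta)\bar w$ and $\cH=M^{-1}$. Then, for small $h$,
\[
\mu(h)\le C\sum_k2^k\min\{h,\xi_k^{-1}\}\le Ch\log(1/h).
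\]
Indeed, the terms with $\xi_k\le1/h$ add up to at most $2h\log(1/h)$. The other terms equal
$\xi_k^{-1}\log\xi_k$. They decrease at least geometrically, and the first of them is at most $h\log(1/h)$.

For $k\ge k_0$, the function $w_k=\exp(i\xi_k\zeta-\phi_k)$ satisfies
$(-i\partial_\zeta)^Nw_k=\xi_k^N(1+\rho_k)w_k=\xi_k^NMw_k$ on $I_k$. Let $z_k=\chi(2^k\zeta)w_k$ and
$x_k=Mz_k$. Then $\Gamma x_k=0$ and $\|x_k\|\ge c2^{-k/2}$. Where $\chi(2^k\zeta)$ is not locally constant, we
have $\beta=0$ and $w_k=\xi_k^{-N}e^{i\xi_k\zeta}$. Hence $|(i\xi_k^N-\fA)x_k|\le C2^k/\xi_k$ on $I_k$, and
this function vanishes elsewhere. Lemma~\ref{quasi} applies.
\end{proof}

Thus $o$ cannot be replaced by $O$ in (H2), and definiteness cannot be omitted from (H3). The next example
shows that continuity cannot be omitted from (H1), because a jump may reflect a wave totally.

\begin{proposition}\label{jumpex}
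There is an operator $\fA$ with $N=2$, $n=3$, $P_0=P_1=0$ and a piecewise constant density with two jumps, such
that no well-posed system \eqref{pde} with this operator is exactly controllable.
\end{proposition}

\begin{proof}
Let $Q=\diag(1,-1,-1)$ and $P_2=-iQ$. Then $(i\xi^2-\fA)Mz=i(\xi^2Mz+Qz'')$. The vectors
\[
v_1=(7,6,4)^\top,\qquad v_2=(-2,-1,-2)^\top,\qquad v_3=(8,6,5)^\top
\]
satisfy $(v_j^\top Qv_k)_{j,k}=\diag(-3,-1,3)$. Hence
\[
M_0=Q\big(\tfrac13v_1v_1^\top+121\,v_2v_2^\top+\tfrac13v_3v_3^\top\big)Q
\]
is positive definite, with $M_0v_1=-Qv_1$ and $M_0v_2=-121\,Qv_2$. Let $M=M_1=\diag(1,1,81)$ on $(1/3,2/3)$ and
$M=M_0$ elsewhere. Put
\[
F(s)=\begin{cases}e^sv_1+e^{11s}v_2,&s\le0,\\
(5\cos s-15\sin s,\ 5e^{-s},\ 2e^{-9s})^\top,&s\ge0.\end{cases}
\]
Both expressions give $F(0)=(5,5,2)^\top$ and $F'(0)=(-15,-5,-18)^\top$. Moreover, $M_0F+QF''=0$ for $s<0$ and
$M_1F+QF''=0$ for $s>0$.

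Write $5\cos s-15\sin s=\sqrt{250}\cos(s+s_0)$, and let $\xi_k=6(k\pi-s_0)$ for large $k$. On $[0,1/2]$
consider $F(\xi_k(\zeta-1/3))$. For $\zeta\ge1/3$ its first component equals
$\pm\sqrt{250}\cos(\xi_k(\zeta-1/2))$. Multiply all components by a fixed smooth function which vanishes near
$0$ and equals $1$ on $[1/6,1/2]$. Then multiply the last two components by a fixed smooth function which
equals $1$ on $[0,5/12]$ and vanishes near $1/2$. Let $z_k$ be the even extension of the result about $1/2$.
Then $z_k\in H^2((0,1);\C^3)$, and $x_k=Mz_k$ satisfies $\Gamma x_k=0$ and $\|x_k\|\ge c$. Since $Q$ and $M_1$
are diagonal, the cut-offs only affect exponentially small terms, and
$\|(i\xi_k^2-\fA)x_k\|\le C\xi_ke^{-\xi_k/12}$. Lemma~\ref{quasi} applies.
\end{proof}

\section{Conclusions}

For port-Hamiltonian systems with full boundary control and a continuous density of bounded variation,
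semigroup generation implies exact controllability, whatever the order and the bounded internal damping. From
order two on, every positive time suffices and $\log K(\tau)$ has the order $\tau^{-1/(N-1)}$. From order three
on, Theorem~\ref{main} and Proposition~\ref{logex} locate the regularity threshold for continuous densities at
the $L^1$-modulus $h\log(1/h)$. Lemma~\ref{obs} is the corresponding statement on exact observability from all
boundary values.

Several questions are not settled here. For $N=2$ we have not treated moduli between $h$ and $h\log(1/h)$. In
view of Proposition~\ref{jumpex}, it would be interesting to know exactly which jumps of $\cH$ preserve
controllability. Finally, our argument does not need a characterization of well-posedness for $N\ge3$, and it
does not provide one.

\begin{thebibliography}{99}
\small

\bibitem{Aug16} B.~Augner, \emph{Stabilisation of Infinite-Dimensional Port-Hamiltonian Systems via Dissipative
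Boundary Feedback}, PhD thesis, University of Wuppertal, 2016.

\bibitem{AJ14} B.~Augner and B.~Jacob, Stability and stabilization of infinite-dimensional linear
port-Hamiltonian systems, \emph{Evol. Equ. Control Theory} 3 (2014), 207--229.

\bibitem{BZ04} N.~Burq and M.~Zworski, Geometric control in the presence of a black box, \emph{J. Amer. Math.
Soc.} 17 (2004), 443--471.

\bibitem{CaZ02} C.~Castro and E.~Zuazua, Concentration and lack of observability of waves in highly
heterogeneous media, \emph{Arch. Ration. Mech. Anal.} 164 (2002), 39--72.

\bibitem{CDS79} F.~Colombini, E.~De Giorgi and S.~Spagnolo, Sur les \'equations hyperboliques avec des
coefficients qui ne d\'ependent que du temps, \emph{Ann. Scuola Norm. Sup. Pisa} 6 (1979), 511--559.

\bibitem{CoZ95} S.~Cox and E.~Zuazua, The rate at which energy decays in a string damped at one end,
\emph{Indiana Univ. Math. J.} 44 (1995), 545--573.

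\bibitem{EJZ26} B.~Elghazi, B.~Jacob and H.~Zwart, Well-posedness and controllability of hyperbolic boundary
control systems on a one-dimensional spatial domain, arXiv:2601.01634, 2026.

\bibitem{Hor90} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed.,
Springer, 1990.

\bibitem{HP18} J.-P.~Humaloja and L.~Paunonen, Robust regulation of infinite-dimensional port-Hamiltonian
systems, \emph{IEEE Trans. Automat. Control} 63 (2018), 1480--1486.

\bibitem{JK19} B.~Jacob and J.~T.~Kaiser, On exact controllability of infinite-dimensional linear
port-Hamiltonian systems, \emph{IEEE Control Syst. Lett.} 3 (2019), arXiv:1903.03819.

\bibitem{JZ12} B.~Jacob and H.~Zwart, \emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces},
Birkh\"auser, 2012.

\bibitem{JZ21} B.~Jacob and H.~Zwart, Observability for port-Hamiltonian systems, arXiv:2104.12364, 2021.

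\bibitem{Kat83} T.~Kato, On the Cauchy problem for the (generalized) Korteweg--de Vries equation, in
\emph{Studies in Applied Mathematics}, Adv. Math. Suppl. Stud. 8, Academic Press, 1983, 93--128.

\bibitem{LZM05} Y.~Le Gorrec, H.~Zwart and B.~Maschke, Dirac structures and boundary control systems associated
with skew-symmetric differential operators, \emph{SIAM J. Control Optim.} 44 (2005), 1864--1892.

\bibitem{Lis14} P.~Lissy, On the cost of fast controls for some families of dispersive or parabolic equations
in one space dimension, \emph{SIAM J. Control Optim.} 52 (2014), 2651--2676.

\bibitem{MRR16} P.~Martin, L.~Rosier and P.~Rouchon, Null controllability of one-dimensional parabolic
equations by the flatness approach, \emph{SIAM J. Control Optim.} 54 (2016), 198--220.

\bibitem{Mil04} L.~Miller, How violent are fast controls for Schr\"odinger and plate vibrations?,
\emph{Arch. Ration. Mech. Anal.} 172 (2004), 429--456.

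\bibitem{Mil05} L.~Miller, Controllability cost of conservative systems: resolvent condition and transmutation,
\emph{J. Funct. Anal.} 218 (2005), 425--444.

\bibitem{Sch18} J.~Schmid, Stabilization of port-Hamiltonian systems with discontinuous energy densities,
arXiv:1809.00857, 2018.

\bibitem{TW09} M.~Tucsnak and G.~Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser,
2009.

\end{thebibliography}

\end{document}
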